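\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{nosep,leftmargin=1.8em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Conv}{\mathcal{C}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Persistent Tool Caches Have Sharp Refresh Thresholds\\
for Group-Relative Policy Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tool cache that keeps a stochastic result across training groups saves calls,
but lets one draw drive many policy updates. We determine how rarely such a
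cache can refresh. The model has two actions, any finite group size, any
constant step size, and either the centered or the normalized group estimator.
Each entry receives its lifetime before its value is drawn. The policy then
either converges to the action favored by the expected update or oscillates
between both extremes forever. For fixed nondecreasing lifetimes $L_n$, it
converges exactly when $\sum_n(L_n/(L_1+\dots+L_n))^{1+\kappa}$ is finite, where
$\kappa$ is the Cram\'er--Lundberg exponent of the update. Every convergent
fixed schedule, monotone or not, eventually makes more than
$(\log T)^{1+1/\kappa}$ physical calls in $T$ groups, and this exponent is
optimal. Adaptive lifetimes do better. Their optimal call count has order
$\log T\cdot\exp(\sqrt{2a\log\log T})/\sqrt{\log\log T}$, where $a$ is the
largest adverse step from a group with one dissenting rollout. We find the
leading constant and an explicit rule that attains it. These results are
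asymptotic and involve no language-model experiment.
\end{abstract}

\section{Introduction}
An expiry rule determines how much weight a learner gives to each tool outcome.
Suppose a stochastic tool is better on average than its alternative, but its
cached result happens to be bad. A confident policy seldom tries the
alternative, so the entry will usually expire without causing an update. If the
alternative is tried, it wins the comparison and becomes more likely. The next
comparison then arrives sooner and meets the same bad entry. A long lifetime
lets this feedback undo all previous training.

Gupta studies a cache that shares one result within a rollout group
\cite{gupta}. There, sharing can reverse the normalized update of GRPO
\cite{deepseekmath}, while the centered update keeps the correct expected
direction. That analysis holds the policy fixed, refreshes the cache for every
group, and lists cache lifetime among the effects outside its model. We keep the
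two actions and both estimators, let the policy learn, and ask:
\emph{how rarely can the cached result be refreshed if training must still
converge?}

A polylogarithmic number of calls is enough, and a logarithmic number is not.
The exact requirement depends on whether lifetimes may respond to the policy. A
fixed schedule must allow for runs of unlucky entries that temporarily lower the
policy's confidence. An adaptive rule can shorten lifetimes during such a run.
Its remaining risk is a collapse within the lifetime of a single entry.

Convergence with fresh rewards is known for the closely related gradient bandit
\cite{mei1,mei2}. Our contributions concern persistent rewards:
\begin{enumerate}
\item A dichotomy between convergence and permanent oscillation for every rule
that sets a lifetime before seeing the result.
\item A series test for fixed schedules, necessary in general and sufficient for
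nondecreasing lifetimes, which gives the optimal exponent of the call count.
\item The optimal call count over all adaptive rules of this kind, including its
leading constant, with an explicit rule that attains it.
\end{enumerate}
All three concern the sampled algorithm. We take no small-step or large-group
limit.

\section{Related work and scope}
\paragraph{Tool caching.}
TVCache reuses tool results within and across training iterations
\cite{tvcache}. Its correctness argument concerns deterministic outputs, and our
results do not contradict it. The closest work is \cite{gupta}, from which we
take the two-action model and the one-group identities \eqref{eq:estimators}.
The centered estimator follows Dr.\ GRPO \cite{drgrpo}.

\paragraph{Convergence of bandit learners.}
Mei et al.\ prove that the softmax gradient bandit converges almost surely,
first for small constant steps \cite{mei1} and then for all constant steps
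\cite{mei2}. Every pull there receives a new reward. We use their idea of
comparing accumulated drift with martingale noise. Lamberton, Pag\`es, and
Tarr\`es study which step sequences make Narendra's two-armed algorithm reliable
\cite{lpt}. Tarr\`es and Vandekerkhove extend the positive result to dependent
payoffs whose averages converge at rate $(\log T)^{-1-\epsilon}$ \cite{tv}.
That is the nearest result we know for dependent rewards. It is a sufficient
condition for a different algorithm and gives no lower bound on fresh draws.
Agarwal et al.\ analyze repeated steps on the same data for convex objectives
\cite{echo}.

\paragraph{Probabilistic tools.}
The exponent $\kappa$, its exponential martingale, and its change of measure
come from ruin theory \cite{ruin}. A collapse is a discrete analogue of an
early explosion of a birth process with geometrically growing rates. That
explosion time is a Poissonian exponential functional \cite{bby}, and
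asymptotics of the shape \eqref{eq:stirling} go back to de Bruijn
\cite{debruijn}. We claim no novelty for these tools, and prove the discrete
estimates that we need.

\section{Model and estimators}
Fix a group size $G\geq2$, a step size $\eta>0$, and an initial logit
$\theta_0$. Write $p_t=1/(1+e^{-\theta_t})$. In group $t\geq1$, a number
$N_t\sim\Bin(G,p_{t-1})$ of rollouts choose the tool action B. The rest choose
A and receive the constant $c$. A physical call to B returns an independent copy
of a finitely supported reward $Y$.

\paragraph{Leases.}
The cache holds one result at a time. Its $n$th entry $Y_n$ serves all B calls
in $L_n\geq1$ consecutive groups, which form \emph{epoch} $n$. A \emph{lease
rule} chooses the finite integer $L_n$ before $Y_n$ is drawn. It may use all
earlier history and private randomness. A \emph{fixed schedule} is a
deterministic sequence $(L_n)$. Put $T_n=L_1+\dots+L_n$, let $R(t)$ be the index
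of the epoch containing group $t$, and write $\Lambda(t)=L_{R(t)}$. Let $\F_n$
be the history through epoch $n$, including the choice of $L_{n+1}$.

The event $\{R(t)=n\}$ belongs to $\F_{n-1}$, so $Y_{R(t)}$ has the law of $Y$
for every $t$. In this sense every lease rule is marginally correct. The entry
need not have that law conditional on the current policy, which may already have
trained on it.

\paragraph{Updates.}
Let $h_G(k)=k(G-k)/G^2$. When a group shares the result $Y$, the centered and
normalized score estimators are \cite{gupta}
\begin{equation}
V=h_G(N)(Y-c),\qquad U_0=\sqrt{h_G(N)}\,\sgn(Y-c).
\label{eq:estimators}
\end{equation}
Ascent with either estimator takes the form
\begin{equation}
\theta_t=\theta_{t-1}+H_tX_{R(t)},
\label{eq:update}
\end{equation}
where the $X_n$ are independent copies of a variable $X$. For $V$, take
$X=\eta h_G(1)(Y-c)$ and $H_t=h_G(N_t)/h_G(1)$. For $U_0$, take
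$X=\eta\sqrt{h_G(1)}\sgn(Y-c)$ and $H_t=\sqrt{h_G(N_t)/h_G(1)}$.
We assume
\begin{equation}
m=\E X>0,\qquad a=-\min X>0.
\label{eq:assume}
\end{equation}
Thus the expected update favors B, although some results favor A. For $V$, the
condition $m>0$ says that B is optimal. For $U_0$, it says that
$\Pr(Y>c)>\Pr(Y<c)$. Define $\phi(s)=\E e^{-sX}$. By strict convexity there is
a unique $\kappa>0$ with
\begin{equation}
\phi(\kappa)=1.
\end{equation}
Moreover, $\phi<1$ on $(0,\kappa)$ and $\phi>1$ on $(\kappa,\infty)$.

\paragraph{Mixed groups.}
Call a group \emph{mixed} if $0<N_t<G$, and \emph{simple} if
$N_t\in\{1,G-1\}$. Then $H_t=0$ for unmixed groups, $H_t=1$ for simple groups,
and $1\leq H_t\leq G$ for all mixed groups. The logit is monotone within an
epoch, and each step has size at most $b=G\max|X|$. Let $\lambda(\theta)$ and
$\lambda_1(\theta)$ be the probabilities of a mixed and a simple group. With
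$w=e^{-|\theta|}$, the binomial law gives
\begin{equation}
Gw(1+w)^{-G}\leq\lambda_1(\theta)\leq\lambda(\theta)\leq Gw,\qquad
\E[H\mid\theta]\leq Gp(1-p)\leq Gw.
\label{eq:rates}
\end{equation}
In particular, a mixed group fails to be simple with probability at most $Gw$.
Each group raises $e^{|\theta|}$ by at most $G(e^b-1)$ in conditional
expectation, so
\begin{equation}
\E e^{|\theta_t|}\leq e^{|\theta_0|}+G(e^b-1)t.
\label{eq:apriori}
\end{equation}
Finally, write
\begin{equation}
z_n=\theta_{T_n},\qquad f_n=GL_ne^{-|z_{n-1}|},\qquad
\Conv=\{p_t\to1\}.
\end{equation}
The \emph{exposure} $f_n$ approximates the expected number of mixed groups in
epoch $n$ if the policy were held fixed. Constants $C$ and $c_0>0$ may change
between lines. They depend only on the model and on fixed auxiliary parameters.

We use the conditional Borel--Cantelli lemma, L\'evy's zero--one law, and the
following strong law \cite{hh}: a square-integrable martingale with predictable
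variation $\langle M\rangle$ satisfies
$M_n=O(1)+o(\langle M\rangle_n^{2/3})$ almost surely.

\paragraph{Physical calls.}
An entry can be drawn at its first use, so each epoch costs at most one call.
On $\Conv$, the conditional probability that an epoch makes no call tends to
zero. By the strong law, the number of calls in $T$ groups is then
$(1+o(1))R(T)$. We therefore measure cost by $R(T)$.

\section{Exact consequences of persistence}
Say that the policy \emph{oscillates} if $\liminf p_t=0$ and $\limsup p_t=1$.
The proofs below use four estimates for a single epoch,
Lemmas~\ref{lem:reset}--\ref{lem:collapse}. They are stated and proved in the
appendices, independently of this section.

\begin{proposition}[Leases lead to convergence or oscillation]
\label{prop:dich}
Under any lease rule, almost surely either $p_t\to1$ and $f_n\to0$, or the
policy oscillates.
\end{proposition}
\begin{proof}
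By monotonicity within epochs, it suffices to study $z_n$. Fix $K$ and $r$.
When $|z_n|\leq K$, there is a probability bounded below that the next $r$
groups are all mixed and all served by entries with value $\max X$. The same
holds for $\min X$. By the zero--one law, infinitely many visits to $[-K,K]$
imply oscillation. Thus, outside oscillation, $z_n\to+\infty$ or
$z_n\to-\infty$.

On either event $f_n\to0$. Otherwise $f_n$ is bounded below along a subsequence,
on which $L_n\to\infty$. Lemma~\ref{lem:reset} and conditional Borel--Cantelli
then give infinitely many sign changes. Finally, on $\{z_n\to-\infty\}$,
Lemma~\ref{lem:drift} and the strong law give
$-z_n\leq O(1)-(m/2)\sum_{j\leq n}f_j$, a contradiction.
\end{proof}

\subsection{Fixed schedules}
\begin{theorem}[A series test for cache lifetimes]
\label{thm:fixed}
For a fixed schedule, let $\eps_n=L_n/T_n$.
\begin{enumerate}[label=(\alph*)]
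\item If $\sum_n\eps_n^{1+\kappa}=\infty$, the policy oscillates almost surely.
\item If $\sum_n\eps_n^{1+\kappa}<\infty$ and $(L_n)$ is nondecreasing, then
$p_t\to1$ almost surely.
\end{enumerate}
\end{theorem}
The exponent has two sources. Near time $T_n$, a converging policy typically
has $1-p$ of order $1/T_n$. A run of bad entries raises this to order $1/L_n$
with probability about $\eps_n^\kappa$. Requiring the run to end inside epoch
$n$ costs another factor $\eps_n$.

\begin{proof}[Proof of (a)]
By Proposition~\ref{prop:dich}, it suffices to show $\Pr(\Conv)=0$, and we may
use $f_n\to0$ on $\Conv$. Markov's inequality and \eqref{eq:apriori} give
$\Pr(f_n\leq\rho)\leq C\rho/\eps_n$ for every $\rho>0$. If $\eps_n\not\to0$,
this proves $\Pr(f_n\to0)=0$. Assume from now on that $\eps_n\to0$, so
$\Lambda(t)=o(t)$.

\emph{Step 1: discard epochs that closely follow much longer ones.}
Put $\gamma=\kappa/(\kappa+2)$. Say that $j<n$ \emph{shadows} $n$ if
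$L_j>4L_n^\gamma(T_n-T_j)^{1-\gamma}$. With $l=L_j/4$, this implies
$L_n^\kappa\leq l^\kappa\min\{1,l^2/(T_n-T_j)^2\}$. Epochs are disjoint, so
\[
\sum_{n:\ j\text{ shadows }n}L_n^{1+\kappa}
\leq l^\kappa\int_0^\infty\min\{1,l^2/x^2\}\,dx
=2l^{1+\kappa}\leq\tfrac12L_j^{1+\kappa}.
\]
Since $T_n\geq T_j$, shadowed epochs carry at most half of each partial sum of
$\sum\eps_n^{1+\kappa}$. Epochs of length one carry a finite total. Call an
epoch \emph{retained} if it is unshadowed and has length at least two. Let
$\Sigma_k$ be the sum of $\eps_n^{1+\kappa}$ over retained $n$ with
$2^{k+2}<T_n\leq2^{k+3}$. Then $\sum_k\Sigma_k=\infty$. If $u\leq u'$ and $u'$
lies in a retained epoch $n$, then
\begin{equation}
\Lambda(u)\leq4L_n^\gamma(L_n+u'-u)^{1-\gamma}.
\label{eq:shadow}
\end{equation}

\emph{Step 2: find a starting state.}
Fix a small $\beta>0$, and put $t=2^k$ and $u_0=\lceil\beta^2t\rceil$. Let
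$\sigma_k$ be the first time $u\in[u_0,t]$ with $\theta_u\geq\log(\beta t)$, or
$t$ if there is none. Define
$E_k=\{0\leq\theta_{\sigma_k}-\log(\beta t)\leq b\}$. We claim that
\begin{equation}
\limsup_k\Pr(\Conv\setminus E_k)\leq C\beta,
\label{eq:start}
\end{equation}
with $C$ independent of $\beta$. By \eqref{eq:apriori}, the logit is already
above $\log(\beta t)$ at time $u_0$ with probability at most $C\beta+o(1)$.
Otherwise $E_k$ fails only if the logit stays below that level throughout
$[u_0,t]$.

Condition on the whole sequence $(X_n)$. By \eqref{eq:rates}, the increment
$e^{\theta_u}-e^{\theta_{u-1}}$ has conditional variance at most
$Ce^{\theta_{u-1}}$. For $\theta_{u-1}>0$, its conditional mean is
\[
G(e^{X_{R(u)}}-1)+O(e^{-\theta_{u-1}})\geq GX_{R(u)}-Ce^{-\theta_{u-1}}.
\]
The sum $\sum_{u_0<u\leq t}X_{R(u)}$ has mean $m(t-u_0)$ and variance $o(t^2)$.
Hence, on $\Conv$ and outside an event of probability $o(1)$, the conditional
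means sum to at least $Gmt/2$. Staying below $\log(\beta t)$ then forces the
martingale part below $-Gmt/4$. Stopped at $\sigma_k$, this martingale has
second moment at most $C\beta t^2$. Chebyshev's inequality proves
\eqref{eq:start}.

\emph{Step 3: construct a losing run.}
Let $\Hist_u$ be the history through group $u$. Take $k$ large, write
$\sigma=\sigma_k$, and condition on $\Hist_\sigma$ within $E_k$. Fix a retained
$n$ with $4t<T_n\leq8t$, write $L=L_n$, and fix a small $\delta\leq e^{-a}$.

We compare with a process that uses a fresh value at each mixed group. Let
$y_0=\theta_\sigma$ and $y_i=y_{i-1}+\xi_i$, where the $\xi_i$ are independent
copies of $X$. Let $r\geq1$ be the first index with $y_r\leq\log(L/\delta)$.
Given the walk, draw independent geometric waits $d_i\geq1$ with parameters
$\lambda(y_i)$ for $0\leq i<r$. Independently mark step $i$ as simple with
probability $\lambda_1(y_i)/\lambda(y_i)$. Put $W_i=\sum_{i\leq j<r}d_j$.
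Let $\mathcal E$ be the event that $r<\infty$, all steps are simple,
$W_1\leq t$, and
\begin{equation}
d_i>4L^\gamma(L+W_{i+1})^{1-\gamma}\qquad(1\leq i<r).
\label{eq:gaps}
\end{equation}
This event does not involve $d_0$.

Let $Q$ tilt the law of each $\xi_i$ by $e^{-\kappa\xi_i}$. The walk then has
negative drift, so $r<\infty$ almost surely. Fix $0<s<\min\{1,\kappa\}$. Since
$\E_Qe^{s\xi}=\phi(\kappa-s)<1$, subadditivity of $x^s$ and \eqref{eq:rates}
give
\[
\E_Q[W_{i+1}^s\mid y_0,\dots,y_i]\leq Ce^{sy_i}\qquad\text{on }\{i<r\}.
\]
In particular, $Q(W_1>t)\leq C\beta^s$. Given the walk and $W_{i+1}$, the
probability that $d_i\leq x$ is at most
$\min\{1,Ge^{-y_i}x\}\leq(Ge^{-y_i}x)^s$. Use Jensen's inequality and
$L\leq e^{y_i}$. Given $y_0,\dots,y_i$, condition \eqref{eq:gaps} fails at $i$
with probability at most $Cx_i$, where $x_i=(Le^{-y_i})^{\gamma s}$. The same
bound covers a nonsimple mark. Each step multiplies $x_i$ by
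$\phi(\kappa+\gamma s)>1$ in conditional $Q$-mean, while
$x_{i\wedge r}\leq(\delta e^a)^{\gamma s}$. Telescoping gives
$\E_Q\sum_{i<r}x_i\leq C\delta^{\gamma s}$. These constants do not depend on
$\beta$ or $\delta$, so $Q(\mathcal E)\geq1/2$ when both are small. Undoing the
tilt gives
\[
\Pr(\mathcal E)=\E_Q[e^{\kappa(y_r-y_0)};\mathcal E]\geq c_0(L/t)^\kappa.
\]

Set $\tau_i=\sigma+d_0+\dots+d_{i-1}$. On $\mathcal E$ we have
$\sigma+W_1\leq2t$, while $T_{n-1}\geq3t$. Thus $\lfloor L/2\rfloor$ values of
$d_0$, all in $[t,8t]$, place $\tau_r$ among the first $\lfloor L/2\rfloor$
groups of epoch $n$. Each has probability at least $c_0/t$, where $c_0$ now
depends on $\beta$. For these outcomes $\tau_1\geq2t$. Together with
\eqref{eq:shadow} and \eqref{eq:gaps}, this puts
$\sigma,\tau_1,\dots,\tau_r$ in distinct epochs. No entry is used by two of
these mixed groups, so each such path has the same probability for the cached
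learner as for the comparison process.

On these paths $z_{n-1}=y_{r-1}$, which gives $f_n\geq G\delta e^{-a}$. Also
$0\leq y_r\leq\log(L/\delta)$, so the rest of epoch $n$ contains another mixed
group with probability at least $c_0$. Let $S_n$ be the event that
$f_n\geq G\delta e^{-a}$ and that $n$ is the first epoch containing two mixed
groups later than $\sigma$. We have proved
$\Pr(S_n\mid\Hist_\sigma)\geq c_0\eps_n^{1+\kappa}$ on $E_k$.

\emph{Step 4: sum over scales.}
For fixed $k$ the events $S_n$ are disjoint. Their union has conditional
probability at least $c_0\Sigma_k\mathbf1_{E_k}$. It is determined by time $8t$,
and hence by time $\sigma_{k+j}$ if $\beta^22^j\geq8$. Only finitely many of
these unions occur on $\Conv$. Conditional Borel--Cantelli, applied to each
residue class modulo $j$, gives $\sum_k\Sigma_k\mathbf1_{E_k}<\infty$ almost
surely on $\Conv$. The $\Sigma_k$-weighted averages of
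$\mathbf1_{\Conv\setminus E_k}$ therefore converge to $\mathbf1_\Conv$. Taking
expectations and using \eqref{eq:start} gives $\Pr(\Conv)\leq C\beta$. Now let
$\beta\downarrow0$.
\end{proof}

\begin{proof}[Proof of (b)]
Here $T_n/T_{n-1}\to1$ and $\sum_u\Lambda(u)^\kappa/u^{1+\kappa}<\infty$. Since
$\Lambda$ is nondecreasing,
\begin{equation}
\sum_{j\geq1}\left(\frac{\Lambda(2^{j+3}t_0)}{2^jt_0}\right)^{\kappa}
\longrightarrow0\qquad(t_0\to\infty).
\label{eq:tail}
\end{equation}
Choose $s\in(0,\kappa)$ with $1+s\geq\kappa$, and $0<s'<\min\{1,\kappa\}$. Fix
$\delta\leq e^{-b}/4$ small enough for the uses of Lemma~\ref{lem:exp} below,
whose exponents are $s$, $s'$, $\kappa$, and $\kappa+1/2$.

\emph{Step 1: a ruin bound.}
Consider consecutive epochs of length at most $\bar L$, starting at logit $z$.
Put $x=\bar Le^{-\theta}$ and stop when $x>\delta$. By Lemma~\ref{lem:exp}, the
expected change of $\psi(x)=x^\kappa-x^{\kappa+1/2}$ over an epoch with
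exposure $f$ is
\[
-fx^{\kappa+1/2}\bigl(\phi(\kappa+\tfrac12)-1+O(x^{1/2})\bigr)\leq0.
\]
Also $x^\kappa/2\leq\psi(x)\leq x^\kappa$ up to and including the stop.
Optional stopping gives
\begin{equation}
\Pr(\bar Le^{-\theta}>\delta\text{ at some time in these epochs})
\leq C(\bar Le^{-z})^\kappa.
\label{eq:ruin}
\end{equation}
The bound is trivial if $x>\delta$ initially.

\emph{Step 2: survival from a confident state.}
We show that, for a large constant $K$ and all large $n_0$,
\begin{equation}
\Pr(\Conv\mid\F_{n_0})\geq\tfrac12\qquad
\text{whenever }e^{z_{n_0}}\geq K\Lambda(8T_{n_0}).
\label{eq:survive}
\end{equation}
Condition on such a history and write $t_0=T_{n_0}$. Let $I_n$ indicate that
$L_{n+1}e^{-z_n}\leq\delta$ and that $L_je^{-\theta_u}\leq\delta$ for all
$n_0<j\leq n$ and $T_{j-1}\leq u\leq T_j$. Define
$\mu_n=\E[I_ne^{-sz_n}]$ and $\nu_n=\E[I_ne^{-(1+s)z_n}]$.
Lemma~\ref{lem:exp} with $\bar L=L_n$, followed by Jensen's inequality, gives
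\begin{equation}
\mu_n\leq\mu_{n-1}-c_0L_n\nu_{n-1}\leq\mu_{n-1}-c_0L_n\mu_{n-1}^{1+1/s}.
\label{eq:dissipate}
\end{equation}
Hence $\mu_n^{-1/s}\geq\mu_{n-1}^{-1/s}+c_0L_n/s$, and
$\mu_n\leq C(T_n-t_0)^{-s}$.

Take $t=2^jt_0$ with $j\geq1$. Summing the first inequality in
\eqref{eq:dissipate} gives $\sum_{t\leq T_n\leq2t}L_{n+1}\nu_n\leq Ct^{-s}$.
These lengths total at least $t/2$. Some index $n_j$ with $T_{n_j}\in[t,2t]$
therefore has $\nu_{n_j}\leq Ct^{-1-s}$. Since $\kappa\leq1+s$, it follows that
$\E[I_{n_j}e^{-\kappa z_{n_j}}]\leq Ct^{-\kappa}$. Now \eqref{eq:ruin} yields
\[
\Pr(I_{n_j}=1,\ I_{n_{j+1}}=0)\leq C(\Lambda(8t)/t)^\kappa,\qquad
\Pr(I_{n_1}=0)\leq CK^{-\kappa}.
\]
By \eqref{eq:tail}, these probabilities total at most $1/2$ for large $K$ and
$t_0$. If every $I_n$ equals one, the logit stays positive.
Proposition~\ref{prop:dich} then gives convergence, proving \eqref{eq:survive}.

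\emph{Step 3: reaching a confident state.}
If $(L_n)$ is bounded, the condition in \eqref{eq:survive} holds infinitely
often, because $\limsup z_n=\infty$ by Proposition~\ref{prop:dich}. Suppose
instead that $L_n\to\infty$. There are arbitrarily large $n$ with
$\eps_n=\max_{j\geq n}\eps_j$. For such an $n$, put $t=T_n$ and $L=L_n$. Then
$L\leq\Lambda(u)\leq2Lu/t$ for all $u\geq t$.

We claim that, for a large constant $M$, with probability at least $1/2$ some
$T_j\in[t,Mt]$ has $L_{j+1}e^{z_j}>\delta$. Let $I'_j$ indicate that this has
not happened at any index from $n$ through $j$. For $j>n$, on $\{I'_j=1\}$,
monotonicity of the lifetimes and of the logit gives $L_je^\theta\leq\delta$
throughout epoch $j$. Apply Lemma~\ref{lem:exp} with exponent $s'$ and
$\bar L=L_j$, and telescope. Together with \eqref{eq:apriori}, this gives
\[
\sum_{t\leq T_j\leq Mt}L_{j+1}\E\bigl[I'_je^{-(1-s')|z_j|}\bigr]
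\leq C\,\E e^{s'|z_n|}\leq Ct^{s'}.
\]
If the claim fails, each of these $I'_j$ equals one with probability above
$1/2$. By \eqref{eq:apriori}, $\Pr(e^{|z_j|}>C'Mt)\leq1/4$ for a constant $C'$.
The left side is then at least $\frac14(M-1)t(C'Mt)^{s'-1}$. This is impossible
for large $M$.

At the first index $j$ supplied by the claim, Lemma~\ref{lem:reset} gives
$e^{z_{j+1}}\geq32MKL$ with probability at least a constant $\rho>0$. Since
$T_{j+1}\leq2Mt$, this meets the condition in \eqref{eq:survive}. The argument
also applies conditionally on any $\F_i$, with constants independent of $i$,
once $t\geq e^{|z_i|}$. In both cases, $\Pr(\Conv\mid\F_i)$ is therefore bounded
below uniformly in $i$. L\'evy's zero--one law gives $\Pr(\Conv)=1$.
\end{proof}

\begin{corollary}[The call exponent for fixed schedules]
\label{cor:fixed}
Every fixed schedule with $\Pr(\Conv)>0$ satisfies
$R(T)/(\log T)^{1+1/\kappa}\to\infty$. For $0<\alpha<1$, the schedule
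$L_n=\lceil\exp(n^\alpha)\rceil$ has $R(T)\sim(\log T)^{1/\alpha}$, and it gives
almost sure convergence exactly when $\alpha<\kappa/(1+\kappa)$.
\end{corollary}
\begin{proof}
If $\sum\eps_n^{1+\kappa}<\infty$, H\"older's inequality on the tails gives
$\sum_{j\leq n}\eps_j=o(n^{\kappa/(1+\kappa)})$. Since
$\log(T_j/T_{j-1})\sim\eps_j$, the same bound holds for $\log T_n$. Now use
$T\leq T_{R(T)}$. For the stated schedule, $\log T_n\sim n^\alpha$ and
$\eps_n\sim\alpha n^{\alpha-1}$.
\end{proof}
Constant lifetimes and lifetimes $L_n=n^k$ are always safe. Doubling the
lifetime at each refresh is never safe, however small the step size.

\subsection{Adaptive leases}
For $z>1$, define
\begin{equation}
v(z)=\sqrt{2a\log z},\qquad g(z)=\frac{v(z)}{a}\,e^{-v(z)-1-a/2}.
\end{equation}
The function $g$ is slowly varying. The critical call count is
\begin{equation}
R_*(T)=\frac{\log T}{m\,g(\log T)}
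=\frac{e^{1+a/2}}{m}\sqrt{\frac{a}{2\log\log T}}\;
e^{\sqrt{2a\log\log T}}\,\log T.
\label{eq:rstar}
\end{equation}

\begin{theorem}[The exact cost of convergence]
\label{thm:adaptive}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under any lease rule, $\liminf_{T\to\infty}R(T)/R_*(T)\geq1$ almost surely
on $\Conv$.
\item Let an epoch that starts at logit $z$ have length
\begin{equation}
L(z)=\Bigl\lceil G^{-1}g(z)\exp\bigl(z-v(z)^{-1/2}\bigr)\Bigr\rceil
\quad(z\geq2),\qquad L(z)=1\quad(z<2).
\label{eq:rule}
\end{equation}
Then $p_t\to1$ and $R(T)/R_*(T)\to1$ almost surely.
\end{enumerate}
\end{theorem}
Part (a) covers rules that know the reward law. The rule in (b) uses only $G$,
$a$, and the current logit.

Both proofs depend on the chance of $k$ successive worst-case steps within one
epoch. For exposure $f=e^{-\ell}$, write
\[
P_k(f)=\frac{f^ke^{ak(k-1)/2}}{k!},\qquad
\omega(\ell)=\ell+\log(\ell/a)+a/2-1.
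\]
If $k=\ell/a+O(\log\ell)$ and $\ell\to\infty$, Stirling's formula gives
\begin{equation}
\log P_k(f)=\tfrac a2k^2-k\,\omega(\ell)+O(\log\ell)
=-\frac{\omega(\ell)^2}{2a}+O(\log^2\ell).
\label{eq:stirling}
\end{equation}

\begin{proof}[Proof of (a)]
Fix $\rho>0$. For large $\ell$, put
$\pi(e^{-\ell})=\exp(-(\omega(\ell)+\rho)^2/(2a))$. Work on $\Conv$, where
$z_n\to\infty$ and $f_n\to0$. Let $\mathcal I=\{n:f_n\geq e^{-z_{n-1}/2}\}$.
By Lemma~\ref{lem:collapse}, each sufficiently late epoch in $\mathcal I$ ends
at a negative logit with conditional probability at least $\pi(f_n)$. Only
finitely many do so. Conditional Borel--Cantelli shows that the sum of
$\pi(f_n)$ over these late epochs is finite.

For a large integer $r$, let $\varphi_r$ solve $\pi(\varphi_r)=1/r$. Solving
$\omega(\ell)+\rho=v(r)$ gives $\varphi_r\sim e^{a+\rho}g(r)$, so
$r\varphi_r=r^{1-o(1)}$. The ratio $\pi(f)/f$ is increasing near zero. Hence
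$f\leq\varphi_r+r\varphi_r\pi(f)$ for all sufficiently small $f$. The convergent
series has arbitrarily small tails, so
\begin{equation}
\sum_{n\leq r,\ n\in\mathcal I}f_n\leq(1+o(1))r\varphi_r.
\label{eq:budget}
\end{equation}

Suppose $n\leq r$ and $z_n>\sqrt r$. Let $n'$ be the last earlier index with
$z_{n'}\leq\sqrt r$. As $r\to\infty$, so does $n'$, uniformly in $n$. Sum
Lemma~\ref{lem:drift} over epochs $n'+1,\dots,n$. The martingale part is
$o(r^{2/3})$, uniformly in $n$. The first of these epochs has exposure at most
one. The others outside $\mathcal I$ have total exposure at most
$re^{-\sqrt r/2}$. With \eqref{eq:budget}, this proves
$\max_{n\leq r}z_n\leq(1+o(1))mr\varphi_r$. Eventually $L_n\leq e^{z_{n-1}}$,
so the same bound holds for $\log T_r$. Letting $\rho\downarrow0$ along a
sequence gives
\begin{equation}
\log T\leq(1+o(1))\,me^aR(T)\,g(R(T)).
\label{eq:invert}
\end{equation}

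Fix $0<\chi<1$, and put $Z=\log T$ and $x=\chi R_*(T)$. Then
$\log x=\log Z+v(Z)+O(\log v(Z))$, so $v(x)=v(Z)+a+o(1)$. It follows that
$g(x)\sim e^{-a}g(Z)$ and $me^axg(x)\sim\chi\log T$. The function $xg(x)$ is
eventually increasing. Thus \eqref{eq:invert} excludes $R(T)\leq\chi R_*(T)$
for all large $T$.
\end{proof}

\begin{proof}[Proof of (b)]
Consider an epoch starting at a large $z$, and write $v=v(z)$. Its exposure
$f=e^{-\ell}$ satisfies $f\sim g(z)$ and
\[
\ell=v-\log(v/a)+1+a/2+v^{-1/2}+O(e^{-z/2}).
\]
Let $J$ count its mixed groups, and put $k=\lfloor\ell/a\rfloor$. Call the epoch
\emph{active} if $J\geq1$. Activity has probability $(1+o(1))f$ and is
independent of the cached value. Call the epoch \emph{exceptional} if $J\geq k$
or some mixed group is not simple.

After $i$ simple steps, the mixing probability is at most $Ge^{-z+ai}$. A union
bound over positions gives
\begin{equation}
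\Pr(J\geq j,\text{ and the first $j-1$ mixed groups are simple})\leq P_j(f).
\label{eq:union}
\end{equation}
By \eqref{eq:rates}, one of the first $k$ mixed groups is nonsimple with
probability at most $CLe^{-2(z-ak)}\leq Cfe^{2\ell-z}$. Also
$\omega(\ell)-a=v+v^{-1/2}+O(v^{-1}\log v)$, so \eqref{eq:stirling} gives
\[
\log\frac{P_k(f)}f=-\frac{(\omega(\ell)-a)^2}{2a}+O(\log^2v)
=-\log z-\frac{\sqrt v}{a}+O(\log^2v).
\]
For large $z$ we conclude that
\begin{equation}
\Pr(\text{exceptional}\mid\text{active})\leq\frac1{z\log^2z}.
\label{eq:exceptional}
\end{equation}
A nonexceptional epoch moves the logit by $JX$. For $j\leq k$ we have
$P_j(f)\leq f^{(j+1)/2}/j!$. Hence \eqref{eq:union} gives
$\E[(J-1)^2;\text{nonexceptional}\mid\text{active}]=O(\sqrt f)$. Replace the
increment by zero on exceptional epochs. Conditional on activity, this truncated
increment has mean $m+o(1)$ and bounded second moment as $z\to\infty$.

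Let $Z_j$ be the logit after the $j$th active epoch. This is a time-homogeneous
Markov chain. Start it at a large $z$, and stop at the first exceptional epoch
or the first value below $z/2$. Until then the truncated increments have
conditional mean at least $m/2$. Put $b_j=z/2+mj/4$. By the H\'ajek--R\'enyi
maximal inequality, their martingale part reaches $-b_j$ at some index $j$ with
probability at most $C\sum_jb_j^{-2}=O(1/z)$. Otherwise $Z_j>b_j$ until the
first exceptional epoch. By \eqref{eq:exceptional}, an exceptional epoch occurs
while this bound holds with probability at most
$\sum_j1/(b_j\log^2b_j)=O(1/\log z)$.

Proposition~\ref{prop:dich} shows that the chain reaches arbitrarily large
values. By the strong Markov property, almost surely $Z_j\to\infty$ with only
finitely many exceptional epochs. The strong law now gives $Z_j\sim mj$.

Let $n_j$ be the index of the $j$th active epoch. Given the chain, the gaps
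$n_{j+1}-n_j$ are independent geometric variables. Their means are asymptotic to
$1/g(mj)$ and their variances are $j^{o(1)}$. The strong law and slow variation
give $n_j\sim j/g(mj)$. Finally,
$L(Z_{j-1})\leq T_{n_j}\leq n_j\max_{i<j}L(Z_i)$, so $\log T_{n_j}\sim mj$.
Monotonicity of $R$ gives $R(T)\sim R_*(T)$.
\end{proof}

\section{A closed-form witness and an expiry control}
\subsection{A Bernoulli witness}
Take $Y\sim\Bern(q)$ with $1/2<q<1$, and $c=1/2$. Both estimators favor the
optimal action B, so the one-group reversal of \cite{gupta} is absent. Here
$X=\pm a$, with $a=\eta(G-1)/(2G^2)$ for $V$ and $a=\eta\sqrt{G-1}/G$ for
$U_0$. Direct substitution gives
\[
m=(2q-1)a,\qquad \kappa=\frac1a\log\frac q{1-q}.
\]
Table~\ref{tab:witness} evaluates the thresholds. Since $\kappa\to0$ as
$q\downarrow1/2$, no fixed schedule with polylogarithmically many calls works
for all these tools. The single rule \eqref{eq:rule} works for all of them and
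is asymptotically optimal for each.

\begin{table}[ht]
\centering
\caption{Thresholds for the normalized estimator with $G=5$ and $\eta=1$, so
$a=0.4$. A call exponent is the infimum of $d$ for which $O((\log T)^d)$ calls
permit convergence. Entries are rounded values of the formulas.}
\label{tab:witness}
\begin{tabular}{rrrrr}
\toprule
$q$ & $\kappa$ & Critical $\alpha$ & Fixed call exponent & Adaptive call exponent\\
\midrule
0.80 & 3.466 & 0.776 & 1.289 & 1\\
0.60 & 1.014 & 0.503 & 1.987 & 1\\
0.55 & 0.502 & 0.334 & 2.993 & 1\\
0.51 & 0.100 & 0.091 & 10.999 & 1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Renewal on use}
Proposition~\ref{prop:dich}, and its mirror image for $m<0$, show that a lease
never makes the centered learner converge to the worse action. It matters that
the lifetime is set in advance. Merely ignoring the stored value is not enough.

\begin{proposition}[Sliding expiry can select the worse action]
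Use the centered estimator, and replace \eqref{eq:assume} by $\E Y<c$ and
$\Pr(Y>c)>0$. Suppose an entry is discarded only after a group with no B call.
With positive probability, the cache makes one physical call in total and
$p_t\to1$.
\end{proposition}
\begin{proof}
Condition on $X_1>0$. At logit $\theta$, an all-A group precedes the next mixed
group with probability $(1-p)^G/((1-p)^G+\lambda(\theta))$. For
$\theta\geq\theta_0$, this is bounded away from one and is $O(e^{-\theta})$.
After $j$ mixed groups served by the first entry, $\theta\geq\theta_0+jX_1$.
The failure probabilities are summable, so the product of their complements is
positive.
\end{proof}

\section{Implications and limitations}
\paragraph{A correct expected update is not a convergence certificate.}
With the policy frozen, every lease rule gives the same expected update as
refreshing for each group. With the policy moving, some rules converge and
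others oscillate forever. An audit at a fixed policy cannot separate them by
their means.

\paragraph{Policy information reduces cost.}
A lifetime chosen from the clock must cover the worst loss of confidence that
training will encounter. A lifetime chosen from the current logit need not.
This lowers the call exponent from $1+1/\kappa$ to $1$, and the gain is largest
when the actions are nearly tied.

\paragraph{Scope of the results.}
We assume two actions, one trainable logit, a stationary finitely supported
reward, and one stored result. The lower bounds do not cover caches that replay
a pool of old results or change a lifetime after insertion. When the favored
action is A, the mirrored theorems count epochs, and physical calls may be
fewer. We have not proved Theorem~\ref{thm:fixed}(b) for nonmonotone schedules.
Clipping, KL penalties, and adaptive optimizers are absent. The expansion
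\eqref{eq:rstar} is in $\log\log T$, so it should not be read as an accurate
budget for a training run of practical length.

\section{Conclusion}
In the two-action model, a cached stochastic result may serve a rapidly growing
number of groups, up to a sharp limit. For fixed schedules, the limit is set by
losing runs across many entries and by their exponent $\kappa$. For adaptive
leases, it is set by collapse under one worst-case entry, and the optimal number
of calls is $(1+o(1))R_*(T)$. A cache that refreshes less often than these
thresholds allow makes the policy learn and lose the favored action infinitely
many times.

\appendix
\section{Estimates for one epoch}
Condition on the history before an epoch. Write $L$ for its length, $z$ and $z'$
for its initial and final logits, $f=GLe^{-|z|}$ for its exposure, and $J$ for
its number of mixed groups. The time and type of the first mixed group are
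independent of $X$. By \eqref{eq:rates} and $Ge^{-|z|}\leq f$,
\begin{equation}
\Pr(J\geq1)=1-(1-\lambda(z))^L=f+O(f^2)\qquad(f\leq1).
\label{eq:first}
\end{equation}
If one value $x\ne0$ of $X$ is served indefinitely, each mixed group moves the
logit by at least $|x|$ in the same direction. The mean wait at $\theta$ is at
most $Ce^{|\theta|}$. Summing two geometric series gives
\begin{equation}
\E[\text{number of groups started in }[-y,y]]\leq Ce^y\qquad(y\geq0).
\label{eq:cross}
\end{equation}

\begin{lemma}[Constant exposure can reset the policy]
\label{lem:reset}
For $\delta,K>0$ there is $\rho>0$ such that, for all large $L$,
$z\geq-\log(L/\delta)$ implies $\Pr(z'\geq\log(KL))\geq\rho$. The same holds
with $z,z'$ replaced by $-z,-z'$.
\end{lemma}
\begin{proof}
Condition on $X=\max X$. By \eqref{eq:cross}, for a small constant $\beta$ the
logit spends at most $L/3$ groups in $[-\log(\beta L),\log(\beta L)]$ with
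probability at least $1/2$, from any starting point. Each of the two remaining
parts of $[-\log(L/\delta),\log(KL)]$ is crossed in at most $r$ mixed groups,
with $r$ independent of $L$. There $\lambda\geq c_0/L$, so each wait is at most
$L/(3r)$ with conditional probability bounded below. Multiply these at most
$2r+1$ bounds. For the mirrored statement, use $\min X$.
\end{proof}

\begin{lemma}[Progress is limited by exposure]
\label{lem:drift}
If $z>0$ and $f\leq1$, then $z'-z\leq D$ for a variable $D$ with
$\E D\leq mf+Cf^2$ and $\E D^2\leq Cf$. If $z<0$ and $f\leq1$, the same holds
for $z-z'$ with $-m$ in place of $m$.
\end{lemma}
\begin{proof}
Take $z>0$. When $X\leq0$, put $D=X\mathbf1_{\{J\geq1\}}$ and use
\eqref{eq:first}. When $X>0$, put $D=z'-z$. The logit then stays at or above
$z$, so \eqref{eq:rates} gives $\E[D\mid X]\leq Xf$. Also $D\leq bJ$, and $J$ is
stochastically dominated by $\Bin(L,Ge^{-z})$, whose second moment is at most
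$f+f^2$. Average over $X$. The sign of $m$ was not used, so reflection proves
the second statement.
\end{proof}

\begin{lemma}[Stopped exponential moments]
\label{lem:exp}
Fix $s>0$ and $0<\delta\leq e^{-(1+s)b}/(2G)$. Suppose $\bar L\geq L$ and
$x=\bar Le^{-|z|}\leq\delta$. Let $\hat z$ be the logit at the end of the epoch
or at the first time that $\bar Le^{-|\theta|}>\delta$, whichever is earlier.
Then
\[
\E e^{-s(\hat z-z)}=1+f\bigl(\phi(s)-1+O(x)\bigr),
\]
with an implied constant independent of $\delta$, $L$, $\bar L$, and $z$.
\end{lemma}
\begin{proof}
Let $\hat J$ count mixed groups up to the stop. The first occurs with
probability at most $f$, and the second with conditional probability at most
$e^bf$. Each later one has conditional probability at most $G\delta$. Thus
$\Pr(\hat J\geq j)\leq e^bf^2(G\delta)^{j-2}$ for $j\geq2$, and
$\sum_{j\geq2}e^{sbj}\Pr(\hat J\geq j)=O(f^2)$. A nonsimple first mixed group
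occurs with probability $O(fe^{-|z|})$. Outside these events,
$\hat z-z=X\mathbf1_{\{J\geq1\}}$. Apply \eqref{eq:first}, together with
$f\leq Gx$ and $e^{-|z|}\leq x$.
\end{proof}

\section{The probability of a collapse}
\begin{lemma}[One entry can reverse a confident policy]
\label{lem:collapse}
If $\ell=\log(1/f)$ is sufficiently large and $z\geq2\ell$, then
\[
\Pr(z'<0)\geq\exp\Bigl(-\frac{\omega(\ell)^2}{2a}-C\sqrt\ell\Bigr).
\]
\end{lemma}
\begin{proof}
Condition on $X=-a$, an event of fixed positive probability. Put
$k=\lceil(\ell+\frac32\log\ell)/a\rceil$ and $L'=\lfloor L(1-1/\ell)\rfloor$.
Then $fe^{ak}$ is of order $\ell^{3/2}$, $L\geq e^\ell/G$, and
$z-ak\geq\ell/2$. The probability that the first $k$ mixed groups are simple and
occur among the first $L'$ groups is
\[
\binom{L'}k\,\prod_{i=0}^{k-1}\lambda_1(z-ai)\;
\E\prod_{i=0}^{k-1}\bigl(1-\lambda(z-ai)\bigr)^{d_i-1}.
\]
Here the $d_i$ are the successive gaps, starting from zero, of a uniform
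$k$-subset of $\{1,\dots,L'\}$. Since $k=O(\ell)$ and $L'-k\geq L(1-2/\ell)$,
the binomial coefficient is at least $c_0L^k/k!$. By \eqref{eq:rates}, the first
two factors therefore have product at least $c_0P_k(f)$. Each gap has mean
$(L'+1)/(k+1)$. Jensen's inequality bounds the last factor below by
\[
\exp\Bigl(-\frac{CL}{k}\sum_{i<k}\lambda(z-ai)\Bigr)
\geq\exp(-Cfe^{ak}/k)\geq e^{-C\sqrt\ell}.
\]
At least $L/\ell$ groups remain after these $k$ steps. By \eqref{eq:cross}, the
expected number needed to pass from $z-ak$ to a negative logit is at most
$Ce^{z-ak}\leq CL\ell^{-3/2}$. By Markov's inequality, the passage finishes in
time with probability at least $1/2$. Now apply \eqref{eq:stirling}.
\end{proof}

\end{document}
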